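\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eng}{\mathrm{eng}}
\newcommand{\cost}{\mathrm{cost}^{\delta}}
\newcommand{\worst}{\mathrm{worst}^{\delta}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Exact Worst-Case Engagement-Diversity Tradeoffs\\
on Every Network, up to a Sharp Activity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that must show every type of content to every user may lose engagement. We study this loss in the linear retweet model of Baumann et al., with $T\ge2$ types and diversity level $0<\delta\le 1/T$. The known bound ignores the network and depends on the least and most active users. We instead give each user their own average and maximum retweet probability. When no average exceeds $1/T$, we determine the worst-case loss exactly on every follower graph: it is a centrality-weighted mean of the losses that users would incur in isolation. The threshold is sharp. Under any larger cap on the averages, the formula can fail and computing the worst-case loss is NP-hard. Without any cap, we determine the worst case over all graphs (allowing self-follows), and we show that the known bound on total engagement can be met for every individual user in every round.
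\end{abstract}

\section{Introduction}

Feeds that are optimized for engagement are often blamed for confining people to content they already agree with. A direct remedy is to guarantee each user some exposure to every type of content. Whether a platform would accept this remedy depends on its price, and the price is hard to predict, because changing one feed also changes what its owner passes on to others.

\citet{BHP} introduced a model in which this price can be analyzed. There are $T$ types of tweets, and each user must see at least $\delta\le1/T$ units of each. Their main theorem says that if every user's average retweet probability is at least $\alpha_0$, and no retweet probability exceeds $\beta_0$, then the fraction of engagement lost is at most
\begin{equation}\label{eq:old}
\min\{T\delta(1-\alpha_0/\beta_0),\ (T-1)\delta\}.
\end{equation}
They show that this is attained on the graph with no edges.

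Although \eqref{eq:old} is optimal in its parameters, those parameters say little about a varied population. One user who never retweets forces $\alpha_0=0$, leaving only the trivial bound $(T-1)\delta$. The bound also treats a narrow-minded user with a million followers like one with none, and it does not say who bears the loss. We therefore ask:
\begin{quote}
\emph{On a given network, with users who differ in activity and in breadth of interest, exactly how costly can diversity be, and for whom?}
\end{quote}

\subsection{Our Approach and Results}

We keep the model unchanged, but describe each user $i$ by their own average retweet probability $\alpha_i$ and maximum $\beta_i$. We call these numbers the \emph{profile}. In isolation, user $i$ would lose the fraction $\ell_i=T\delta(1-\alpha_i/\beta_i)$ of their engagement (put $\ell_i=0$ if $\beta_i=0$).

Our main result, Theorem~\ref{thm:main}, bounds the cost of diversity for every graph and every profile. If all $\alpha_i\le1/T$, the bound is exact on each graph: the largest cost consistent with the profile is
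\begin{equation}\label{eq:new}
\frac{\sum_i \beta_i r_i\,\ell_i}{\sum_i\beta_i r_i},
\end{equation}
where $r_i$ is a Katz--Bonacich centrality of $i$. For a sense of scale, \citet{BHP} model their Twitter data with $T=4$ and a prior on retweet probabilities whose mean is about $0.01$. Our bound is never weaker than \eqref{eq:old}, whether or not $\alpha_i\le 1/T$. The theorem also covers the engagement of any group of users.

We then show that the threshold $1/T$ cannot be raised. For every fixed $T\ge2$, rational $\delta\in(0,1/T]$ and cap $\tau>1/T$ on the averages, the worst-case cost can exceed \eqref{eq:new}, and computing it is NP-hard (Theorem~\ref{thm:hard}).

Three consequences of the main theorem need no threshold. First, if $\bar\ell$ is the cost on the empty graph, the worst case over all graphs, with self-follows allowed, is exactly $\bar\ell+\max_h\beta_h(\ell_h-\bar\ell)$. Second, any policy can be made diverse so that no user, in any round, loses more than a $\max_i\ell_i$ fraction of their engagement. Third, suppose that no user attracts more than a bounded amount of attention. We then determine, up to a constant factor, how much \eqref{eq:old} deteriorates when an $\varepsilon$ fraction of the users have average below $\alpha_0$.

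\subsection{Related Work}

The closest work is that of \citet{BHP}, and we know of no later improvement to \eqref{eq:old}. The model is theirs. So is the $\delta$-exact policy, which first creates exposure exactly $\delta$ everywhere and then spends the leftover budget, as is the idea of accounting for these two parts separately. They control the second part by one aggregate inequality. We control it user by user, prove a matching bound on all diverse policies, and locate the point at which the two bounds can separate.

\citet{CKSV} and \citet{BCIV} impose diversity constraints in bandit models, where content does not propagate. The latter show that a natural constraint can put most of the burden on users with minority interests. Our guarantees for individual users address this concern in the presence of retweets.

Several papers do model propagation. \citet{MAGG} and \citet{VGPG} maximize diversity of exposure under a budget, and \citet{SRN} study balanced exposure between two groups under homophily. More recently, \citet{WC} examined how the mix of social and algorithmic exposure affects topical diversity. These models and objectives differ from the one considered here.

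Our weights are a version of the centralities of \citet{Katz} and \citet{Bon}. The passage from a stationary to a round-by-round guarantee uses the standard time-expanded network \citep{FF}.

\section{Model and Machinery}

We first recall the model of \citet{BHP}, adding notation for profiles and groups of users. We then prove two lemmas about engagement.

\subsection{Definitions}

\paragraph{Network and policies.}
There are $n$ users, $T\ge2$ types, and a directed follower graph $G$. Self-follows are permitted, but among our constructions only that of Corollary~\ref{cor:all} uses one. If $i$ follows $j$, let $W_{ij}$ be the reciprocal of the number of users that $i$ follows; otherwise let $W_{ij}=0$. Each row of $W$ sums to at most $1$. User $i$ retweets type $t$ with probability $p_{ti}\in[0,1)$, and we write $p_t=(p_{ti})_i$ and $P_t=\mathrm{diag}(p_t)$.

A \emph{policy} $b$ injects $b_{ti}\ge0$ units of type $t$ to user $i$ in each round, subject to $\sum_t b_{ti}\le1$. Exposure evolves by $x_t^{(0)}=b_t$ and $x_t^{(k+1)}=WP_tx_t^{(k)}+b_t$. It converges to the \emph{limiting state}
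\[
x_t(b)=(I-WP_t)^{-1}b_t=\sum_{k\ge0}(WP_t)^kb_t .
\]

\paragraph{Engagement and diversity.}
The engagement of user $i$ is $y_i(b)=\sum_tp_{ti}x_{ti}(b)$. For a weight vector $w\ge0$, let $\eng_w(b)=\ip{w}{y(b)}$. Taking $w=\one$ gives total engagement, and taking an indicator vector gives the engagement of a group. We omit the subscript when $w=\one$.

A policy is \emph{$\delta$-diverse} if $x_{ti}(b)\ge\delta$ for all $t$ and $i$. Throughout, $0<\delta\le1/T$. Let $\OPT^\delta_w$ be the maximum of $\eng_w$ over $\delta$-diverse policies, and let $\OPT^0_w$ be its maximum over all policies. The \emph{cost of $\delta$-diversity} is $\cost_w(G,p)=1-\OPT_w^\delta/\OPT_w^0$, or $0$ if $\OPT^0_w=0$.

\paragraph{Profiles.}
A \emph{profile} is a pair of vectors $(\alpha,\beta)$ with $0\le\alpha_i\le\beta_i<1$. We say that $p$ \emph{respects} the profile if
\[
\frac1T\sum_tp_{ti}\ge\alpha_i\quad\text{and}\quad\max_tp_{ti}\le\beta_i\qquad\text{for all }i,
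\]
and that $p$ \emph{has} the profile if all these inequalities are equalities. A \emph{favorite} of $i$ is a type maximizing $p_{ti}$. We call $p$ \emph{unanimous} if some type is a favorite of every user.

A profile is \emph{realizable} if $\beta_i\le T\alpha_i$ for all $i$. This is necessary for some $p$ to have it. It is also sufficient, as the following unanimous instance shows: $p_{1i}=\beta_i$, and $p_{ti}=(T\alpha_i-\beta_i)/(T-1)$ for $t\ne1$. For a realizable profile, the \emph{worst-case cost} is
\[
\worst_w(G,\alpha,\beta)=\sup\{\cost_w(G,p): p\text{ has the profile }(\alpha,\beta)\}.
\]
We always assume $\ip w\beta>0$, since otherwise $\eng_w$ vanishes identically.

\paragraph{Centrality.}
Let $B=\mathrm{diag}(\beta)$. Given $w$, define the \emph{centrality vector} $r\ge0$ by
\[
r^\top=w^\top(I-BW)^{-1}=\sum_{k\ge0}w^\top(BW)^k .
\]
The series converges because the row sums of $BW$ are below $1$. Since $r^\top=w^\top+r^\top BW$, every vector $v$ satisfies
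\begin{equation}\label{eq:id}
\ip rv=\ip wv+\sum_i\beta_ir_i\,(Wv)_i .
\end{equation}

\subsection{Optimizing Engagement with and without Diversity}

Engagement is linear in the policy:
\begin{equation}\label{eq:c}
\eng_w(b)=\sum_{t,i}c_{ti}b_{ti},\qquad\text{where}\quad c_t^\top=\sum_{k\ge0}w^\top(P_tW)^kP_t .
\end{equation}
Budgets are separate across users, so $\OPT^0_w=\sum_i\max_tc_{ti}$.

\begin{lemma}\label{lem:c}
If $p$ respects $(\alpha,\beta)$, then $0\le c_{ti}\le\beta_ir_i$ for all $t,i$. If $p_t=\beta$, then $c_{ti}=\beta_ir_i$ for all $i$.
\end{lemma}
\begin{proof}
We have $0\le P_t\le B$ entrywise, and replacing $P_t$ by $B$ in \eqref{eq:c} gives $r^\top B$.
\end{proof}

The next lemma limits what any diverse policy can achieve.

\begin{lemma}\label{lem:ub}
If $p$ has the profile $(\alpha,\beta)$, then $\OPT^\delta_w\le(1-T\delta)\ip r\beta+T\delta\ip r\alpha$.
\end{lemma}
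\begin{proof}
Take a $\delta$-diverse policy $b$ with limiting state $x$ and engagement vector $y$. Summing $x_t=b_t+WP_tx_t$ over $t$ gives $\sum_tx_{ti}\le1+(Wy)_i$. Hence
\[
y_i=\beta_i\sum_tx_{ti}-\sum_t(\beta_i-p_{ti})x_{ti}\le\beta_i\bigl(1+(Wy)_i\bigr)-T\delta(\beta_i-\alpha_i).
\]
That is, $(I-BW)y\le(1-T\delta)\beta+T\delta\alpha$. Multiply by $r^\top\ge0$ and use $r^\top(I-BW)=w^\top$.
\end{proof}

\section{Exact Bounds on the Engagement-Diversity Tradeoff}

Our guarantees use the $\delta$-exact policy of \citet{BHP}, applied to an arbitrary baseline in place of an optimal one.

\begin{definition}
Given a policy $b$, let $\bar b$ be obtained by spending each user's unused budget on type $1$. The \emph{$\delta$-exact version} of $b$ is
\[
b^\delta_{ti}=\delta\bigl(1-(Wp_t)_i\bigr)+\theta_i\bar b_{ti},\qquad\text{where}\quad\theta_i=1-T\delta+\delta\sum_t(Wp_t)_i .
\]
\end{definition}

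Both summands are nonnegative and $\sum_tb^\delta_{ti}=1$, so $b^\delta$ is a policy. As a vector, the first summand is $(I-WP_t)\delta\one$, which contributes exactly $\delta\one$ to the limiting state. Thus $b^\delta$ is $\delta$-diverse. It does not depend on $w$.

Write $a=W\alpha$, so that $a_i$ is the mean of $\alpha_j$ over the users $j$ whom $i$ follows, or $0$ if there are none. With $z^+=\max\{z,0\}$, define
\[
\rho_w=\frac{\ip r\alpha}{\ip r\beta},\qquad
\sigma_w=\max\Bigl\{\sigma\ge0:\ \sum_i\beta_ir_i(\sigma-a_i)^+\le\ip w\alpha\Bigr\}.
\]
The maximum exists because the sum is continuous, nondecreasing and unbounded in $\sigma$, and vanishes at $0$. Note that $T\delta(1-\rho)$ is the weighted mean \eqref{eq:new}.

\begin{theorem}\label{thm:main}
Fix a graph $G$, a profile $(\alpha,\beta)$, weights $w\ge 0$ with $\ip w\beta>0$, and $0<\delta\le1/T$.
\begin{enumerate}
\item If $p$ respects the profile, then every policy $b$ satisfies
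\[
\eng_w(b^\delta)\ge\bigl(1-T\delta(1-\sigma_w)\bigr)\eng_w(b).
\]
In particular, $\cost_w(G,p)\le T\delta(1-\sigma_w)$.
\item If $p$ has the profile and is unanimous, then $\cost_w(G,p)=T\delta(1-\rho_w)$.
\item Suppose that the profile is realizable and that $\alpha_i\le1/T$ for all $i$, or more generally that it is realizable and $\max_ia_i\le\rho_w$. Then $\sigma_w=\rho_w$, and
\[
\worst_w(G,\alpha,\beta)=T\delta\left(1-\frac{\ip r\alpha}{\ip r\beta}\right).
\]
\end{enumerate}
\end{theorem}

Two examples show how this compares with \eqref{eq:old}. If all users share a realizable pair $(\alpha_0,\beta_0)$, then $a_i\le\alpha_0\le\alpha_0/\beta_0=\rho$. So part (3) applies, and \eqref{eq:old} is attained on \emph{every} graph. Next, let $T=4$, and let the probabilities of user $i$ be $\beta_i$ times a permutation of $(1,0.8,0.8,0.8)$, with $\beta_i$ ranging from $0.01$ to $0.2$. Here \eqref{eq:old} gives the trivial bound $3\delta$, while Theorem~\ref{thm:main} gives $0.6\delta$.

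Part (3) says that agreement on a favorite type is the worst case. Disagreement shortens cascades, which lowers both $\OPT^0$ and $\OPT^\delta$, so its effect on their ratio is not clear in advance. The proof shows that the effect is favorable below the threshold. Section~\ref{sec:hard} shows that it can be unfavorable above it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $v=\alpha$ in \eqref{eq:id} and using $\ip r\alpha=\rho_w\ip r\beta$, we get
\begin{equation}\label{eq:rho}
\sum_i\beta_ir_i(\rho_w-a_i)=\ip w\alpha .
\end{equation}
Since $z^+\ge z$ and $\ip r\beta>0$, it follows that $\sigma_w\le\rho_w\le1$.

We begin with part (1). Let $m_i=\sum_tc_{ti}\bar b_{ti}$. Then $\sum_im_i=\eng_w(\bar b)\ge\eng_w(b)$, and Lemma~\ref{lem:c} gives $0\le m_i\le\beta_ir_i$. The first summand of $b^\delta$ produces exposure $\delta$ everywhere, so it earns $\delta\sum_t\ip w{p_t}\ge T\delta\ip w\alpha$. The second earns $\sum_i\theta_im_i$, where $\theta_i\ge1-T\delta+T\delta a_i$. Therefore, for every real $\sigma$,
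\begin{equation}\label{eq:key}
\eng_w(b^\delta)-\bigl(1-T\delta(1-\sigma)\bigr)\eng_w(\bar b)\ \ge\ T\delta\Bigl(\ip w\alpha-\sum_i(\sigma-a_i)m_i\Bigr).
\end{equation}
Now $(\sigma-a_i)m_i\le\beta_ir_i(\sigma-a_i)^+$, so the right side is nonnegative at $\sigma=\sigma_w$. As $1-T\delta(1-\sigma_w)\ge0$, we may replace $\bar b$ by $b$. Choosing an optimal $b$ bounds the cost.

For part (2), let $b$ spend every budget on the common favorite. By Lemma~\ref{lem:c}, $m_i=\beta_ir_i$ for all $i$, and $\eng_w(b)=\OPT^0_w=\ip r\beta$. By \eqref{eq:rho}, the right side of \eqref{eq:key} vanishes at $\sigma=\rho_w$. Thus $\OPT^\delta_w\ge(1-T\delta(1-\rho_w))\ip r\beta$, and Lemma~\ref{lem:ub} is the reverse inequality.

For part (3), realizability gives $\rho_w\ge1/T$. So if all $\alpha_i\le1/T$, then all $a_i\le\rho_w$. Whenever the latter holds, \eqref{eq:rho} shows that $\rho_w$ satisfies the inequality defining $\sigma_w$, and so $\sigma_w=\rho_w$. Part (1) now gives the upper bound, and by part (2) a unanimous instance attains it.
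\end{proof}

Strictly below the threshold, we can identify all the worst instances.

\begin{proposition}\label{prop:eq}
Suppose that $p$ has the profile $(\alpha,\beta)$, with $0<\alpha_i<1/T$ for all $i$. Then $\cost(G,p)=\worst(G,\alpha,\beta)$ if and only if, for each user $j$, some type is a favorite of $j$ and of all users with a directed path to $j$. On a strongly connected graph, this means that $p$ is unanimous.
\end{proposition}
\begin{proof}
Apply \eqref{eq:key} to an optimal policy with $\sigma=\rho$, so that $m_i=\max_tc_{ti}$. By \eqref{eq:rho}, the right side is $T\delta\sum_i(\rho-a_i)(\beta_ir_i-m_i)$. Every $\rho-a_i$ is positive, so the cost can equal $T\delta(1-\rho)$ only if $m_j=\beta_jr_j$ for all $j$. Conversely, these equalities give $\OPT^0=\ip r\beta$, and Lemma~\ref{lem:ub} then shows that the cost is at least $T\delta(1-\rho)$.

By \eqref{eq:c}, $c_{tj}$ is a sum over walks $i_0\to\dots\to i_k=j$ of a positive weight times $\prod_{l=0}^kp_{ti_l}$. The same sum with $\prod_l\beta_{i_l}>0$ equals $\beta_jr_j$. The sums agree exactly when $p_{ti}=\beta_i$ for every user $i$ on every such walk.
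\end{proof}

\subsection{The Worst Network and the Individual User}

We now drop the restriction on the averages. Let $\bar\rho_w=\ip w\alpha/\ip w\beta$, which is the value of $\rho_w$ on the empty graph.

\begin{corollary}\label{cor:all}
For every realizable profile,
\[
\max_G\ \worst_w(G,\alpha,\beta)=T\delta(1-s_w),\qquad\text{where}\quad s_w=\min_h\{\alpha_h+(1-\beta_h)\bar\rho_w\}
\]
and $G$ ranges over graphs on the given users, with self-follows allowed. Moreover, on every graph,
\begin{equation}\label{eq:chain}
\sigma_w\ \ge\ s_w\ \ge\ \min_{i:\beta_i>0}\alpha_i/\beta_i\ \ge\ 1/T .
\end{equation}
\end{corollary}

With $\bar\ell=T\delta(1-\bar\rho)$, the maximum for $w=\one$ is $\bar\ell+\max_h\beta_h(\ell_h-\bar\ell)$. So for a fixed population, a network can make diversity more costly than the empty graph does, and the second term is the largest possible increase for that profile. Applying \eqref{eq:chain} to the profile that $p$ has also shows that Theorem~\ref{thm:main} implies \eqref{eq:old}.

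\begin{proof}
Some $h$ has $\alpha_h\le\bar\rho_w\beta_h$, so $\bar\rho_w-s_w=\max_h(\bar\rho_w\beta_h-\alpha_h)\ge0$. The rows of $W$ sum to at most $1$, and hence $\bar\rho_w(W\beta)_i-a_i\le\bar\rho_w-s_w$. Rearranging and using $(W\beta)_i\le 1$, we get $(s_w-a_i)^+\le\bar\rho_w(1-(W\beta)_i)$. By \eqref{eq:id} with $v=\beta$,
\[
\sum_i\beta_ir_i(s_w-a_i)^+\le\bar\rho_w\sum_i\beta_ir_i\bigl(1-(W\beta)_i\bigr)=\bar\rho_w\ip w\beta=\ip w\alpha .
\]
Thus $\sigma_w\ge s_w$, which gives the upper bound on the cost. If $\mu$ is the minimum ratio in \eqref{eq:chain}, then $\alpha_h\ge\mu\beta_h$ for all $h$ and $\bar\rho_w\ge\mu$, so $s_w\ge\mu$. Realizability gives $\mu\ge1/T$.

For tightness, let $h$ attain $s_w$, and let every user, including $h$, follow only $h$. Then \eqref{eq:id} gives $\ip w\beta=(1-\beta_h)\ip r\beta$ and $\ip r\alpha=\ip w\alpha+\alpha_h\ip r\beta$. Hence $\rho_w=s_w$, and Theorem~\ref{thm:main}(2) applies.
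\end{proof}

Since $b^\delta$ does not depend on $w$, it protects all users at once. This remains true in each round, even if everything changes over time. Suppose that round $k$ has its own graph, probabilities and injection, with
\[
x^{(0)}_t=b_t^{(0)},\qquad x_t^{(k+1)}=W^{(k)}P_t^{(k)}x_t^{(k)}+b_t^{(k+1)} .
\]
The engagement of $i$ in round $k$ is $\sum_tp^{(k)}_{ti}x^{(k)}_{ti}$.

\begin{corollary}\label{cor:user}
Let $\mu\in[0,1]$, and suppose that in each round, each user's average retweet probability is at least $\mu$ times their maximum. Any sequence of injections can be modified so that, in every round, every user sees at least $\delta$ of each type and keeps at least a $1-T\delta(1-\mu)$ fraction of their engagement. The modification uses no information about future rounds.
\end{corollary}
\begin{proof}
Fix a horizon $K$. Form a network of users $(i,k)$, $0\le k\le K$, where $(i,k)$ has the probabilities and injection of $i$ in round $k$. Let $(i,k+1)$ follow $(j,k)$ when $i$ follows $j$ in round $k$. The limiting state of this network is the trajectory above.

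Take the $\delta$-exact version of the policy. Apply Theorem~\ref{thm:main}(1) and \eqref{eq:chain} to the profile of this network, with $w$ the indicator of $(i,k)$; if $(i,k)$ never retweets, there is no engagement to lose. The modified injection in round $k$ depends only on $b^{(k)}$ and, for $k\ge1$, on $W^{(k-1)}$ and $p^{(k-1)}$. In particular, it does not depend on $K$.
\end{proof}

\subsection{Robustness to Outliers}

The worst network above directs all attention to one user. We next assume that the \emph{attention} $\sum_iW_{ij}$ received by each user $j$ is at most $D$.

\begin{corollary}\label{cor:out}
Fix $\beta_0/T<\alpha_0\le\beta_0<1$, an integer $D\ge2$, and $\varepsilon\in(0,1]$. Consider instances in which all retweet probabilities are at most $\beta_0$, each user receives attention at most $D$, and at most $\varepsilon n$ users have average below $\alpha_0$. Let $\psi=\sum_{k\ge0}\beta_0^k\min\{1,D^k\varepsilon\}$. Every such instance satisfies
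\[
\cost(G,p)\le T\delta(1-\alpha_0/\beta_0)+T\delta\psi,
\]
and some such instance has cost at least $T\delta(1-\alpha_0/\beta_0)+\eta T\delta\psi$, where $\eta>0$ depends only on $\alpha_0,\beta_0,T,D$.
\end{corollary}

Splitting the sum at $k=\log_D(1/\varepsilon)$ reveals three regimes as $\varepsilon\to0$. The order of $\psi$ is $\varepsilon$ if $\beta_0D<1$, it is $\varepsilon\log(1/\varepsilon)$ if $\beta_0D=1$, and it is $\varepsilon^{\log(1/\beta_0)/\log D}$ if $\beta_0D>1$.

\begin{proof}
Let $O$ be the set of users with average below $\alpha_0$, and let $N$ be its complement. Then $p$ respects the profile $(\alpha_0\one_N,\beta_0\one)$. Put $q=\ip r{\one_O}/n$. The row and column sums of $W$ give $\one^\top W^k\one_O\le\min\{n,D^k|O|\}$, so $|O|/n\le q\le\psi$.

By Theorem~\ref{thm:main}(1), it suffices to show that $\sigma_{\one}\ge s$, where $s=(1-q)\alpha_0/\beta_0$. This is clear if $q\ge1$. Otherwise $a_i\ge s\beta_0(W\one_N)_i$, and \eqref{eq:id} with $v=\one_N$ gives
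\[
\sum_i\beta_0r_i(s-a_i)^+\le s\sum_i\beta_0r_i\bigl(1-\beta_0(W\one_N)_i\bigr)=\alpha_0(1-q)(qn+|N|)\le\alpha_0|N| .
\]
The last step uses $(1-q)n\le|N|$. Hence $\sigma_{\one}\ge s$.

For the lower bound, take the complete $D$-ary tree of least depth $m$ with $n\ge1/\varepsilon$ vertices. Then $n\le(D+1)/\varepsilon$ and $1/\varepsilon\le n\le2D^m$. Let each non-root user follow their parent. Give the root the pair $(\beta_0/T,\beta_0)$ and everyone else $(\alpha_0,\beta_0)$, and let $p$ be unanimous with this profile. The root has centrality $R=\sum_{k\le m}(\beta_0D)^k$. By Theorem~\ref{thm:main}(2), the cost exceeds $T\delta(1-\alpha_0/\beta_0)$ by $T\delta(\alpha_0/\beta_0-1/T)R/\ip r\one$. Finally, $\ip r\one\le n/(1-\beta_0)$ and
\[
\psi\le\varepsilon R+\frac{\beta_0^{m+1}}{1-\beta_0}\le\varepsilon R+\frac{2\beta_0\varepsilon R}{1-\beta_0}\le\frac{2\varepsilon R}{1-\beta_0}.
\]
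So we may take $\eta=(\alpha_0/\beta_0-1/T)(1-\beta_0)^2/(2(D+1))$.
\end{proof}

\section{The Engagement-Diversity Tradeoff Beyond the Threshold}\label{sec:hard}

When all averages are at most $1/T$, the worst-case cost is found by solving one linear system. We now show that any larger cap makes the problem intractable.

\begin{theorem}\label{thm:hard}
Fix $T\ge2$ and rationals $\delta\in(0,1/T]$ and $\tau\in(1/T,1)$. Consider realizable rational profiles with $\alpha_i\le\tau$ for all $i$, and graphs in which each user follows at most two others.
\begin{enumerate}
\item Given such a graph and profile and a rational $\lambda$, it is NP-hard to decide whether $\worst(G,\alpha,\beta)\ge\lambda$.
\item For some such graph and profile, $\worst(G,\alpha,\beta)>T\delta(1-\rho)$.
\end{enumerate}
\end{theorem}

For a simple undirected graph $H$, let $k^*(H)$ be the least number of monochromatic edges in a coloring of its vertices with $T$ colors. For each fixed $T\ge2$, deciding whether $k^*(H)\le k$ is NP-hard. For $T=2$ this is unweighted maximum cut, and for $T=3$ and $k=0$ it is $3$-colorability; both are NP-complete \citep{GJS}. The case $T>3$ follows from $T=3$ by adding $T-3$ universal vertices.

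\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\kappa=(T-1)\delta$, $L=1/(1-\tau)$ and $\Lambda=(T-1)(L-1)$. The assumption $\tau>1/T$ says exactly that $\Lambda>1$. We can therefore fix a rational $\gamma\in(2/3,1)$ with $\gamma(\Lambda+1)>2$. This also gives $\gamma\Lambda>1$.

\paragraph{Construction.}
There are two kinds of users. A \emph{generalist} has $\alpha_i=\beta_i=\tau$, and so retweets every type with probability $\tau$. A \emph{specialist} has $\alpha_i=\gamma/T$ and $\beta_i=\gamma$, and so retweets a single type $\chi(i)$, with probability $\gamma$. Choosing $p$ with this profile amounts to choosing a color $\chi(i)$ for each specialist.

Given $H=(V,F)$ and an integer $k\ge0$, orient the edges arbitrarily and create the following users.
\begin{itemize}
\item For each $v\in V$: two generalists who follow each other, and a specialist $X_v$ who follows one of them.
\item For each edge $e=(u,v)$: a specialist $Z_e$ who follows $X_v$, and a specialist $Y_e$ who follows $X_u$ and $Z_e$.
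\item $M$ isolated specialists, where $M$ is chosen below.
\end{itemize}

\paragraph{Optimal policies.}
Fix $\chi$ and $d\in\{0,\delta\}$. Set $\xi^d_{X_v}=L-(T-1)d$. For the remaining specialists $i$, treating each $Z_e$ before $Y_e$, set
\begin{equation}\label{eq:xi}
z^d_{ti}=\gamma\sum_{j:\chi(j)=t}W_{ij}\xi^d_j,\qquad
\xi_i^d=1+z^d_{\chi(i),i}-\sum_{t\ne\chi(i)}(d-z^d_{ti})^+ .
\end{equation}
We claim that
\begin{equation}\label{eq:opt}
\OPT^d=2|V|\tau L+\gamma\sum_{i\text{ specialist}}\xi_i^d .
\end{equation}

Consider any policy under which all exposures are at least $d$. The total exposures $S,S'$ of a pair of generalists satisfy $S\le1+\tau S'$ and $S'\le1+\tau S$, so both are at most $L$. Then $X_v$ sees at most $1+\tau L=L$ in total, and at most $\xi^d_{X_v}$ of its own color. Any other specialist $i$ who receives $z_t$ of type $t$ through retweets must be injected at least $(d-z_t)^+$ of that type. So $i$ sees at most $1+z_{\chi(i)}-\sum_{t\ne\chi(i)}(d-z_t)^+$ of its own color. This expression is nondecreasing in each $z_t$, so by induction it is at most $\xi_i^d$. This proves ``$\le$'' in \eqref{eq:opt}.

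All these bounds can be attained together. Let $\pi_v\in\mathbb R^T$ equal $L-(T-1)d\ge d$ in coordinate $\chi(X_v)$ and $d$ elsewhere. Inject $(1-\tau)\pi_v$, whose entries sum to $1$, to $X_v$ and its two generalists. All three then see $\pi_v$. To each other specialist $i$, inject $(d-z^d_{ti})^+$ of each type $t\neq\chi(i)$, and spend the remainder, which is at least $1-(T-1)d\ge d$, on $\chi(i)$. This proves \eqref{eq:opt}.

\paragraph{The surplus.}
Define $\Phi(\chi)=\OPT^\delta-(1-\kappa)\OPT^0$ and $\varphi_i=\xi_i^\delta-(1-\kappa)\xi_i^0$. Then
\begin{equation}\label{eq:Phi}
\cost(G,p)=\kappa-\frac{\Phi(\chi)}{\OPT^0},\qquad
\Phi(\chi)=2|V|\tau L\kappa+\gamma\sum_{i\text{ specialist}}\varphi_i .
\end{equation}
Isolated specialists have $\varphi_i=0$, and $\varphi_{X_v}=\kappa(L-1)=\Lambda\delta$. For $i\in\{Z_e,Y_e\}$, substituting $(\delta-z)^+=\delta-\min\{\delta,z\}$ in \eqref{eq:xi} gives
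\[
\varphi_i=\gamma\sum_{j:\chi(j)=\chi(i)}W_{ij}\varphi_j+\sum_{t\ne\chi(i)}\min\{\delta,z^\delta_{ti}\}.
\]
Also, $\xi_j^0\ge1$, so $\varphi_j\ge\delta$ implies $\xi_j^\delta\ge1-\kappa+\delta\ge2\delta$.

Fix an edge $e=(u,v)$. If $\chi(Z_e)=\chi(X_v)$, then $\varphi_{Z_e}=\gamma\Lambda\delta>\delta$. Otherwise $\varphi_{Z_e}=\min\{\delta,\gamma\xi^\delta_{X_v}\}=\delta$. Hence each of the two users $j$ followed by $Y_e$ has $\varphi_j\ge\delta$, and contributes at least $\gamma\delta$ to $z^\delta_{\chi(j),Y_e}$. There are four cases.
\begin{itemize}
\item Both have the color of $Y_e$. Then $\varphi_{Y_e}\ge\gamma(\Lambda+1)\delta/2>\delta$.
\item Exactly one does. Then $\varphi_{Y_e}\ge\gamma\delta/2+\gamma\delta>\delta$.
\item Neither does, and their colors differ. Then $\varphi_{Y_e}\ge2\gamma\delta>\delta$.
\item Neither does, and their colors agree. Then $\varphi_{Y_e}=\delta$.
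\end{itemize}
Thus $\varphi_{Z_e}+\varphi_{Y_e}\ge2\delta$, with equality exactly when
\[
\chi(Z_e)\ne\chi(X_v)\qquad\text{and}\qquad\chi(Z_e)=\chi(X_u)\ne\chi(Y_e).
\]
The colors of $Z_e$ and $Y_e$ can be chosen to achieve this if and only if $\chi(X_u)\ne\chi(X_v)$. If $\chi(X_u)=\chi(X_v)$, the best choice gives $2\delta+\Gamma$ for some rational $\Gamma>0$. By symmetry among colors, $\Gamma$ depends only on the constants $T,\delta,\tau,\gamma$. The choices for different edges do not interact, so
\[
\min_\chi\Phi(\chi)=\Phi_0+\gamma\Gamma k^*(H),\qquad\text{where}\quad\Phi_0=2|V|\tau L\kappa+\gamma\delta(\Lambda|V|+2|F|).
\]

\paragraph{From surplus to cost.}
Let $U=(3|V|+2|F|)/(1-\max\{\gamma,\tau\})$. No user sees more than $1/(1-\max\{\gamma,\tau\})$ in total, so the non-isolated users generate engagement at most $U$ under any policy. Consequently, for every $\chi$,
\[
0\le\Phi(\chi)\le U,\qquad M\gamma\le\OPT^0\le M\gamma+U .
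\]
Let $M$ be the least integer exceeding $U^2/(\gamma^2\Gamma)$, and set $\lambda=\kappa-(\Phi_0+\gamma\Gamma k)/(M\gamma)$. The construction takes polynomial time.

If $\Phi(\chi)\le\Phi_0+\gamma\Gamma k$, then \eqref{eq:Phi} shows that the cost is at least $\lambda$. If $\Phi(\chi)\ge\Phi_0+\gamma\Gamma(k+1)$, then
\[
\frac{M\gamma\,\Phi(\chi)}{\OPT^0}\ge\Phi(\chi)\Bigl(1-\frac U{M\gamma}\Bigr)\ge\Phi(\chi)-\frac{U^2}{M\gamma}>\Phi_0+\gamma\Gamma k,
\]
so the cost is below $\lambda$. There are finitely many colorings, and therefore $\worst(G,\alpha,\beta)\ge\lambda$ if and only if $k^*(H)\le k$. This proves part (1).

For part (2), let $H$ be a single edge and $k=0$. The worst-case cost is then at least $\lambda$. A constant coloring has $\Phi\ge\Phi_0+\gamma\Gamma$, so its cost is below $\lambda$. That coloring is unanimous, so its cost is $T\delta(1-\rho)$ by Theorem~\ref{thm:main}(2).
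\end{proof}

Just above the threshold, the formula is still a good approximation. For any realizable profile with all $\alpha_i\le\tau$, where $\tau\ge1/T$,
\[
T\delta(1-\rho)\le\worst(G,\alpha,\beta)\le T\delta(1-\rho)+T\delta(\tau-1/T).
\]
To see this, note that the inequality defining $\sigma=\sigma_{\one}$ is an equality at $\sigma$. Comparing it with \eqref{eq:rho} gives $(\rho-\sigma)\ip r\beta=\sum_i\beta_ir_i(a_i-\sigma)^+$. By \eqref{eq:chain}, each positive part is at most $\tau-1/T$, so $\rho-\sigma\le\tau-1/T$. Now apply parts (1) and (2) of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}

Below the threshold, the worst-case cost of diversity is set by how narrow the interests of active, central users are. Differences in activity alone do not make diversity expensive. Strictly below the threshold, Proposition~\ref{prop:eq} adds that if everyone retweets something, the worst case occurs exactly when each user shares a favorite with their whole direct and indirect audience.

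Our exact results concern the worst instance with a given profile. A particular instance may be much cheaper, and its cost can be computed by the linear programs of \citet{BHP}. The hardness in Theorem~\ref{thm:hard} arises from not knowing which types the users prefer. We have not evaluated the bounds on data.

Two questions remain. The first is how well the worst-case cost can be approximated in polynomial time far above the threshold. The second concerns linearity, on which all our proofs depend. If types compete for a fixed amount of attention, the content injected for diversity can displace other cascades, and we do not know the exact tradeoff in that setting.

\end{document}
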